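# Fast Presynaptic Depression Can Hold of Order $N^2/\ln N$ Hebbian Patterns as Fixed Points, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far fast presynaptic noise can raise the number of exact, zero-temperature fixed points among the memories of a Hebbian network. The network has $N$ binary neurons, no self-couplings, and $M\ge N^{1+\delta}$ unbiased random patterns. The output of each neuron is multiplied by a nonnegative factor whose distribution may depend on the network state.

A suitable depressing noise holds all the patterns up to $M=cN^2/\ln N$, and no such noise holds them all beyond $M=CN^2/\ln N$. For $M=o(N^2)$, the best stability margin, with factors of unit mean, tends to $0.658\ldots$ at a stored pattern and to $-0.341\ldots$ at an unstored random state. The latter therefore cannot be held by any noise of this kind.

A local rule that does not know the patterns finds the required factors. A noise that does know them also corrects a finite fraction of random errors at the same order of load.

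## 1. Introduction

Synapses change on two time scales. Learning fixes their mean strength, while presynaptic activity modulates transmission from one moment to the next. Cortes, Torres, Marro, Garrido and Kappen (2006) described the second effect by multiplying each Hebbian weight by a fast, state-dependent presynaptic variable. They found that this makes an attractor network much more responsive to stimuli.

Their noise brought no gain in storage. A mean-field argument gave the Hopfield capacity $0.138N$ (Amit et al., 1987) when the noise preserves the sign of the weights, and less otherwise. Other models of depression also lower the capacity (Torres et al., 2002). One may ask whether this limit belongs to presynaptic noise as such, or only to the distributions that have been tried.

Several mechanisms get more out of Hebbian weights:

- Nonmonotonic neurons retrieve about $0.4N$ patterns (Yoshizawa et al., 1993).
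- Fast associative plasticity can trap the activity near a pattern above the Hopfield load (Del Gaudio et al., 2025).
- Gates that freeze some of the neurons have a similar effect (Goto et al., 2025).

These studies concern $M$ proportional to $N$. For exact fixed points, the plain Hebb rule gives order $N/\ln N$ (McEliece et al., 1987), and static weights without self-coupling give at most $2N$ (Gardner, 1988). A capacity of order $N^2$ is known for familiarity discrimination (Bogacz et al., 2001). That task asks only for one bit of output, and the pattern itself is unstable.

Here we optimize over all sign-preserving fast presynaptic noises. The main result is that the capacity for exact fixed points has order $N^2/\ln N$ if every pattern must be held, and order $N^2$ for a typical pattern. Both bounds come from an analysis, for $M\ge N^{1+\delta}$, of the best local field that the noise can produce. Below these capacities the same analysis shows that an unstored random state cannot be held, even by a noise designed for it. The result concerns stability. Our construction for error correction uses the list of patterns, and we claim no error correction without it.

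## 2. Definition of model

States are vectors $s\in\{\pm1\}^N$. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform, $\alpha=M/N$, and

$$W_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad W_{ii}=0 .$$

As in Cortes et al. (2006), the synapse from $j$ to $i$ has intensity $W_{ij}x_j$, and the factors $x_j$ relax infinitely faster than the neurons. A *noise* is a family of distributions $P(dx|s)$ on $[0,\infty)^N$, which may depend on the patterns in any way. It is *depressing* if it is supported on $[0,1]^N$. Neuron $i$ flips at rate

$$c_i(s)=\int P(dx|s)\,\Psi\!\left(2s_ih_i^x(s)/T\right),\qquad h_i^x(s)=\sum_jW_{ij}x_js_j .$$

We use the Metropolis function $\Psi(u)=\min(1,e^{-u})$. A state is *held* if all its rates vanish at $T=0$.

The noise of Cortes et al., with $x_j\in\{1,-\Phi\}$, belongs to this class for $\Phi\le0$. Negative factors are excluded because they make the question trivial: if $W$ is invertible, then $x_j=s_j(W^{-1}s)_j$ holds any state.

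**Notation.** Products of vectors are componentwise, $u_\pm=\max(\pm u,0)$, and $D_s=\operatorname{diag}(s)$. We write

$$\langle u\rangle=N^{-1}\sum_i u_i,\qquad \langle u,w\rangle=\langle uw\rangle,\qquad \|u\|=\langle u,u\rangle^{1/2},$$

and $|u|$ for the Euclidean norm. For a square matrix, $\|A\|$ is the operator norm and $\operatorname{off}A$ is $A$ with its diagonal set to zero. An event has *overwhelming probability* if its failure probability decays faster than every power of $N$. Throughout, $\delta\in(0,1]$ is fixed and $N$ is large.

## 3. Optimal local fields

Let $\mathcal X=\{x\ge0:\langle x\rangle=1\}$. The best margin with which the noise can drive a state $s$ towards a target state $t$ is

$$V(s,t)=\max_{x\in\mathcal X}\min_i\,t_ih_i^x(s)=v(D_tWD_s),\qquad v(A)=\max_{x\in\mathcal X}\min_{y\in\mathcal X}\langle y,Ax\rangle .$$

Thus $V$ is the value of a zero-sum game.

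If $V(s,s)>0$, an optimal $x$, rescaled into $[0,1]^N$, holds $s$. If $V(s,s)\le0$, every $x\ge0$ leaves some neuron with $s_ih_i^x\le0$. Then $\sum_ic_i(s)\ge1$ for every noise and every temperature. Hence *$s$ can be held if and only if $V(s,s)>0$*.

For $q\in[-1,1]$, let $\rho(q)\in[-1,1]$ solve

$$\frac{3\pi}{2}\rho=q\left(\sqrt{1-\rho^2}+\rho\arcsin\rho\right). \tag{1}$$

The solution is unique, since the right side has slope at most $\pi/2$. One finds $\frac\pi2\rho(1)=0.3412\ldots$ and $q/3\le\frac\pi2\rho(q)\le0.342\,q$ for $q\ge0$.

**Theorem 1.** *Fix $\varepsilon>0$ and let $N^{1+\delta}\le M\le N^3$. Suppose $(s,t,\xi^1)$ is independent of $\xi^2,\dots,\xi^M$. Put $m=\langle s\xi^1\rangle$, $m'=\langle t\xi^1\rangle$ and $q=\langle st\rangle$. For $N\ge N_0(\delta,\varepsilon)$,*

$$\Pr\left\{\left|V(s,t)-mm'+\tfrac\pi2\rho(q)\right|>\varepsilon\right\}\le4\exp\left(-\frac{\varepsilon^2N^2}{256M}\right)+N^{-10}.$$

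The crosstalk in a local field has size $\sqrt\alpha$, yet it does not appear in the limit. To leading order the crosstalk is a Gaussian symmetric matrix, and the game on that matrix is fair. What remains is the signal $mm'$ and a bounded bias due to the skewness of the Hebbian spectrum. Sections 4–6 give the proof.

## 4. Gaussian form of the Hebbian weights

Let $G$ be symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. Given an ordering of the neurons, let $L$ be its strictly lower triangular part, so that $G=L+L^{\mathsf T}$. Both $\|G\|$ and $\|L\|$ are at most 3, except with probability $e^{-cN}$.

We compare $W$ with $G$ one row at a time. The comparison uses transport along the Ornstein–Uhlenbeck flow (Otto and Villani, 2000; Kim and Milman, 2012) and a Hermite expansion of the score, as in Bonis (2020).

**Lemma 2.** *Let $U$ have orthonormal rows and columns $u_1,\dots,u_M$. Suppose that $|u_\mu|^2\le\ell$ and $|u_\mu\cdot u_\nu|\le\omega\ell$ for $\mu\neq\nu$, where $\sqrt\ell\le\omega\le1$. Let $\chi$ be a uniform sign vector, $g^0$ an independent standard Gaussian vector, $0<\epsilon\le\frac12$, and*

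$$Y=\sqrt{1-\epsilon^2\ell}\;U\chi+\epsilon\sqrt\ell\,g^0 .$$

*There is a standard Gaussian vector $g$, a function of $Y$, such that $\|n\cdot(g-Y)\|_{L^p}\le C_{p,\epsilon}\sqrt{\omega\ell}$ for all $|n|=1$ and $2\le p<\infty$.*

*Proof.* Put $\lambda=1-e^{-2\tau}$ and $Y_\tau=e^{-\tau}U\chi+\sqrt\lambda\,g^0$. Then $Y=Y_{\tau_0}$, where $\lambda(\tau_0)=\epsilon^2\ell$. Let $p_\tau$ be the density of $Y_\tau$, and put $\psi_\tau(y)=\nabla\ln p_\tau(y)+y$. This field is Lipschitz and $\partial_\tau p_\tau=\nabla\cdot(p_\tau\psi_\tau)$. The solution of $\dot y=-\psi_\tau(y)$ started from $Y$ therefore has density $p_\tau$ at time $\tau$. It suffices to prove

$$\int_{\tau_0}^\infty\|n\cdot\psi_\tau(Y_\tau)\|_{L^p}\,d\tau\le C_{p,\epsilon}\sqrt{\omega\ell}, \tag{2}$$

and to take for $g$ the limit of that solution.

Set $c_\mu=e^{-\tau}n\cdot u_\mu$ and $w_\mu=e^{-\tau}u_\mu/\sqrt\lambda$. For a test function $f=f(Y_\tau)$, integration by parts and $UU^{\mathsf T}=I$ give

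$$E[(n\cdot\psi_\tau)f]=\sum_\mu c_\mu E[(\chi_\mu-w_\mu\cdot g^0)f].$$

Reversing $\chi_\mu$ changes $Y_\tau$ in the same way as shifting $g^0$ by $-2\chi_\mu w_\mu$. Hence

$$E[\chi_\mu f]=\tfrac12E\left[\chi_\mu\left(1-e^{-2\chi_\mu w_\mu\cdot g^0-2|w_\mu|^2}\right)f\right].$$

Expand the exponential in Wick powers. The linear term cancels $w_\mu\cdot g^0$, leaving

$$n\cdot\psi_\tau(Y_\tau)=E\Big[\sum_{k\ge2}F_k\,\Big|\,Y_\tau\Big],\qquad F_k=\sum_\mu c_\mu\frac{(-2\chi_\mu)^{k-1}}{k!}:\!(w_\mu\cdot g^0)^k\!:\,.$$

Two Wick powers of order $k$ have covariance $k!(w_\mu\cdot w_\nu)^k$, and $\sum c_\mu^2=e^{-2\tau}$. For even $k$, only the terms $\mu=\nu$ contribute to $EF_k^2$. For odd $k$, use the row-sum bound

$$\sum_\nu|u_\mu\cdot u_\nu|^k\le\ell^k+(\omega\ell)^{k-2}\ell\le2\omega\ell^{k-1}.$$

It follows that $\|F_k\|_{L^2}\le2^ke^{-\tau}(\ell/\lambda)^{k/2}/\sqrt{k!}$ for even $k$. For odd $k$ there is an extra factor $\sqrt{\omega/\ell}$.

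Since $e^{-\tau}d\tau=d\lambda/(2\sqrt{1-\lambda})$, the time integral of $\|F_k\|_{L^2}$ is at most $C(2/\epsilon)^k\sqrt{\omega\ell/k!}$ for $k\ge3$. For $k=2$ it is at most $C_\epsilon\ell\ln(2/\ell)\le C'_\epsilon\sqrt{\omega\ell}$.

Finally, $F_k$ has degree at most $k+1$ in independent signs and Gaussians. Hypercontractivity (O'Donnell, 2014) gives $\|F_k\|_{L^p}\le(p-1)^{(k+1)/2}\|F_k\|_{L^2}$. Summing over $k$ proves (2). ∎

**Lemma 3.** *Fix $\eta>0$ and any ordering of the neurons. If $N^{1+\delta}\le M\le N^3$, one can couple $W$ and $G$ so that, with overwhelming probability,*

$$\left\|W-\sqrt\alpha\,G-\operatorname{off}(LL^{\mathsf T})\right\|\le\eta .$$

*If $M>N^3$, the same holds with $N^{1/4}$ in place of $\eta$.*

*Proof.* Let $X=(\xi_i^\mu)$ be the $N\times M$ pattern matrix. Gram–Schmidt orthogonalization of its rows gives $XX^{\mathsf T}=(D+B)(D+B)^{\mathsf T}$. Here $B$ is strictly lower triangular and $D$ is diagonal, with $D_{ii}^2=M-|B_i|^2$. Row $i$ of $B$ is $U_iX_i$, where the rows of $U_i$ are the first $i-1$ orthonormal vectors.

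With overwhelming probability, $\|XX^{\mathsf T}/M-I\|\le C\alpha^{-1/2}$ (Vershynin, 2012, Theorem 5.39). In that case

$$M\,(U_i^{\mathsf T}U_i)_{\mu\nu}=\sum_{j<i}\xi_j^\mu\xi_j^\nu+O(N\alpha^{-1/2}).$$

So, with overwhelming probability, every $U_i$ satisfies the hypotheses of Lemma 2 with $\ell=2N/M$. We take $\omega=N^{-\delta/5}$ if $M\le N^3$, using Hoeffding's inequality, and $\omega=1$ otherwise.

Apply Lemma 2 to the rows in turn, conditionally on the past, and put $\Delta_i=g_i-Y_i$. If its hypotheses fail at row $i$, put $g_i=g_i^0$ and $\Delta_i=0$. Each $g_i$ is standard Gaussian given the past, so the $g_i$ form the rows of a matrix $\sqrt N L$ with the required law.

Let $\beta=\delta/20$ and $R=N^{1+\beta}\omega\ell$. The moment bounds give $\max_i|\Delta_i|^2\le R$ with overwhelming probability. They also give $E[\Delta_i\Delta_i^{\mathsf T}\mid\text{past}]\preceq C_\epsilon\omega\ell I$.

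We use the matrix Freedman inequality (Tropp, 2011) in the following form. Suppose a symmetric $N\times N$ martingale has increments of norm at most $R$ and predictable quadratic variation of norm at most $R^2$. Then its top eigenvalue exceeds $uR$ with probability at most $Ne^{-u^2/(2+2u/3)}$. Apply this to the centred matrices $\Delta_i\Delta_i^{\mathsf T}1\{|\Delta_i|^2\le R\}$, with $u=N^\beta$. We obtain $\|\Delta\|^2\le2N^\beta R$ with overwhelming probability, and therefore

$$\|B-\sqrt NL\|\le C(\epsilon+N^\beta\sqrt\omega)\sqrt{N\ell}.$$

In particular $\|B\|\le C\sqrt N$ and $\|D-\sqrt MI\|\le CN/\sqrt M$. Substitute these bounds into

$$NW=BD+DB^{\mathsf T}+\operatorname{off}(BB^{\mathsf T}).$$

The norm in the lemma is then at most $C(\epsilon+N^\beta\sqrt\omega+\alpha^{-1/2})$. Take $\epsilon$ small. ∎

## 5. Statistics of the optimal noise

Fix $s,t$ and put $A=D_tGD_s$. Call nonzero vectors $x,y\ge0$ an *$\epsilon$-feasible pair* if

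$$\|(Ax)_-\|\le\epsilon\|x\|,\qquad\|(A^{\mathsf T}y)_+\|\le\epsilon\|y\| .$$

Games with independent payoffs were studied by Cover (1966), Berg and Engel (1998), and Cosson and Massoulié (2026). Zhou (2026) proved that their nearly feasible strategies have a rectified Gaussian profile. Here the symmetry of $G$ correlates the two players, and that correlation is the quantity we need. We obtain it from a first-moment count, in the spirit of Bray and Moore (1980) and Fan et al. (2021).

Let $h,k$ be standard normal variables with correlation $\rho(q)$, where $q=\langle st\rangle$. Associate with site $i$ the variables

$$x=\sqrt2\,(s_ik)_+,\quad b=(s_ik)_-,\quad y=\sqrt2\,(t_ih)_-,\quad a=(t_ih)_+ . \tag{3}$$

Let $f(s_i,t_i,x,y,a,b)$ be Lipschitz or a quadratic polynomial in its last four arguments. Write $f^*$ for its mean under (3), averaged over $i$.

**Proposition 4.** *Given $f$ and $\eta>0$, there are $\epsilon,c>0$ such that the following holds with probability at least $1-e^{-cN}$, uniformly in $s,t$. Every $\epsilon$-feasible pair with $\|x\|=\|y\|=1$ satisfies $|\langle f\rangle-f^*|\le\eta$, where $a=(Ax)_+$ and $b=(A^{\mathsf T}y)_-$.*

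*Proof.* By passing to subsequences, we may assume that the frequencies of the four values of $(s_i,t_i)$ converge. We may also give $G$ an independent $\mathcal N(0,2/N)$ diagonal, whose norm exceeds $\epsilon$ with exponentially small probability. Then $G$ is orthogonally invariant. We discard the event $\|G\|>3$.

**Reduction.** Feasibility gives $\langle xb\rangle+\langle ya\rangle\le2\epsilon$. Subtract $\min(x_i,b_i)$ from both $x_i$ and $b_i$, do the same for $y_i$ and $a_i$, and renormalize. All four vectors move by $O(\sqrt\epsilon)$, and now $xb=ya=0$.

A *configuration* consists of sets $I,J$ and real vectors $z=(x,y,a,b)$ such that

$$x=0\text{ off }I,\qquad b=0\text{ on }I,\qquad y=0\text{ off }J,\qquad a=0\text{ on }J .$$

For given $I,J$, these vectors form a space of dimension $2N$. Let $Z,H$ be the $N\times2$ matrices with rows $Z_i=(s_ix_i,t_iy_i)$ and $H_i=(t_ia_i,-s_ib_i)$. The *statistics* of a configuration are $\langle f\rangle$ and

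$$p=\frac{|I|}N,\quad p'=\frac{|J|}N,\quad p_2=\frac{|I\cap J|}N,\quad Q=\frac{Z^{\mathsf T}Z}N,\quad K=\frac{Z^{\mathsf T}H}N .$$

The matrix $K$ is diagonal.

An *$\epsilon$-solution* is a configuration with $z\ge0$, $\|x\|=\|y\|=1$ and $|GZ-H|\le\epsilon\sqrt N$. It has $\|z\|\le7$, so its statistics lie in a fixed compact set. After renaming $\epsilon$, it suffices to show the following. For each point $\theta$ of that set with $\langle f\rangle\ne f^*$, there are $\tau,\epsilon>0$ such that an $\epsilon$-solution with statistics within $\tau$ of $\theta$ is exponentially unlikely to exist. From now on, $p,p',p_2,Q,K$ and $\rho=Q_{12}$ refer to $\theta$.

**Degenerate statistics.** Let $B$ be an $n\times n'$ matrix of independent $\mathcal N(0,1/N)$ entries, with $N/2\le n\le N$ and $n'\le c_0N$. For a small absolute $c_0$, except with probability $e^{-cN}$,

$$|(Bu)_-|\ge|u|/4\quad\text{and}\quad|Bu|\le3|u|\qquad\text{for all }u. \tag{4}$$

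Indeed, Gaussian concentration gives $|(Bu)_-|\ge0.4$ for a fixed unit vector, and a $1/30$-net of the sphere has at most $61^{n'}$ points.

If $p=0$, apply (4) to $A_{I^cI}$ and sum over the sets with $|I|\le\tau N$. This excludes solutions. The case $p'=0$ is the same.

If $\rho=\pm1$, let $\Lambda=\{i:s_i=\rho t_i\}$. As $\tau,\epsilon\to0$, we have $\|sx-\rho ty\|\to0$. Applying $G$ gives $\|ta+\rho sb\|\to0$. By nonnegativity, $x$ is negligible off $\Lambda$ and $a$ is negligible on $\Lambda$. Thus $u=(sx)_\Lambda$ has norm near 1, and $G_{\Lambda\Lambda}u$ is negligible.

Let $\mathcal E$ be the spectral subspace of $G_{\Lambda\Lambda}$ for a small fixed interval around zero. Then $u$ is arbitrarily close to $\mathcal E$. By the semicircle law and concentration, $\dim\mathcal E\le c_0N$ except with exponentially small probability. There are two cases.

- If $|\Lambda|\ge N/2$, then given its dimension, $D_s\mathcal E$ is distributed as the range of a Gaussian matrix. So (4) contradicts $su\ge0$.
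- If $|\Lambda|<N/2$, apply (4) to the independent block $D_tG_{\Lambda^c\Lambda}$ restricted to $\mathcal E$. This contradicts $a\ge0$.

**Counting solutions.** Assume now that $p,p'>0$ and $|\rho|<1$. Let $\Omega_{IJ}$ consist of the configurations within $\|\cdot\|$-distance $\tau$ of a nonnegative one that has norm at most 7 and statistics within $\tau$ of $\theta$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I_{2N})$ density, and put

$$\mathcal Z=\sum_{I,J}\int_{\Omega_{IJ}}\varphi_\sigma(GZ-H)\,dz .$$

For $0<\kappa<1$ and $B=G_{JI}$, define

$$\mathcal D_{IJ}=\det(B^{\mathsf T}B+\kappa^2)^{1/2}\det(BB^{\mathsf T}+\kappa^2)^{1/2}.$$

Suppose an $\epsilon$-solution $z_0$ with sets $I,J$ has statistics within $\tau$ of $\theta$. We claim that, for $\sigma\le c\tau\kappa$,

$$\mathcal Z\ge\tfrac12e^{-N\epsilon^2/2\sigma^2}\,\mathcal D_{IJ}^{-1}. \tag{5}$$

To see this, integrate over the ball of radius $\tau$ about $z_0$. Since $GZ-H$ is linear in $z$, pairing opposite points lets us move the ball to the origin at a cost $e^{-N\epsilon^2/2\sigma^2}$. Now insert the factor $e^{-\kappa^2(|x|^2+|y|^2)/2\sigma^2}\le1$. The resulting integral over the whole space is $\mathcal D_{IJ}^{-1}$, as one sees by integrating over $a,b$ first. The corresponding Gaussian law has $E\|z\|^2\le C\sigma^2/\kappa^2$, so the ball carries at least half its mass. This proves (5).

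Next we bound the mean of the integrand. For a fixed configuration with statistics $Q,K$, put $O=ZQ^{-1/2}/\sqrt N$. The part of $GZ$ orthogonal to the columns of $O$ consists of $N-2$ independent $\mathcal N(0,Q)$ rows. Independently, $O^{\mathsf T}GZ=G_2Q^{1/2}$, where the symmetric $2\times2$ matrix $G_2$ has density proportional to $e^{-\operatorname{tr}G_2^2/4}$. At $H$, these two parts have exponents

$$-\tfrac12\operatorname{tr}(Q^{-1}H^{\mathsf T}H)+\tfrac N2\operatorname{tr}[(Q^{-1}K)^2]\qquad\text{and}\qquad-\tfrac N4\operatorname{tr}[(Q^{-1}K)^2].$$

Convolution with $\varphi_\sigma$ changes the covariances by $O(\sigma^2)$. Writing $\varphi_Q$ for the $\mathcal N(0,Q)$ density, we obtain on $\Omega_{IJ}$

$$E\varphi_\sigma(GZ-H)\le C_\sigma e^{CN(\tau+\sigma^2)}\,e^{\frac N4\operatorname{tr}[(Q^{-1}K)^2]}\prod_i\varphi_Q(H_i). \tag{6}$$

In particular $E\mathcal Z\le C_\sigma C^N$, where $C$ depends only on $\theta$.

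If $p\ne p'$, then $\mathcal D_{IJ}\le C^N\kappa^{|p-p'|N/2}$ for small $\tau$. Take $\kappa$ small and $\epsilon\le\sigma$. Markov's inequality and (5) then exclude solutions.

**The case $p=p'$.** Below, $o(1)$ denotes an error made arbitrarily small by choosing $\kappa,\tau,\sigma,\epsilon$ in that order, and then taking $N$ large. Except with exponentially small probability, all the relevant sets satisfy

$$N^{-1}\ln\mathcal D_{IJ}\le p\ln p-p+o(1). \tag{7}$$

Indeed, for $|I|=|J|\sim pN$, Wigner's count of trees gives

$$E\,N^{-1}\operatorname{tr}[(B^{\mathsf T}B)^n]\to\frac1{n+1}\binom{2n}np^{n+1}.$$

The size of $I\cap J$ is irrelevant, because a tree is bipartite and each vertex ranges over just one of $I,J$. These are Marchenko–Pastur moments, and the logarithmic mean of that law is $\ln p-1$. Deleting $O(\tau N)$ rows or columns changes $\ln\mathcal D_{IJ}$ by $O(\tau N\ln(4/\kappa))$, by interlacing. Finally, $\ln\mathcal D_{IJ}$ is $C\sqrt N/\kappa$-Lipschitz in Frobenius norm. Deviations of order $N$ therefore have probability $e^{-cN^2}$, and we may sum over $I,J$. This proves (7).

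We now change variables at each site. Consider the matrices

$$\Gamma=\begin{pmatrix}r&-\gamma\\\gamma'&r'\end{pmatrix}=\left[-\frac K2+\lambda\begin{pmatrix}0&-1\\1&0\end{pmatrix}\right]Q^{-1}.$$

They satisfy $\Gamma Q+Q\Gamma^{\mathsf T}=-K$. Both $\gamma$ and $\gamma'$ increase linearly with $\lambda$, and $\det\Gamma\to\infty$ as $\lambda\to\infty$. Choose the largest $\lambda$ for which

$$\min(\gamma\gamma',\det\Gamma)=p .$$

Then $\gamma,\gamma'>0$. Put $w_i=H_i+\Gamma Z_i$. Substituting $K=-\Gamma Q-Q\Gamma^{\mathsf T}$ gives the identity

$$\operatorname{tr}(Q^{-1}\Gamma K)+\tfrac12\operatorname{tr}(Q^{-1}\Gamma Q\Gamma^{\mathsf T})+\tfrac14\operatorname{tr}[(Q^{-1}K)^2]=-\tfrac12\operatorname{tr}\Gamma^2 .$$

The right side of (6) is consequently $e^{N(-\operatorname{tr}\Gamma^2/2+o(1))}\prod_i\varphi_Q(w_i)$.

At a site, the two free coordinates are $(a,b)$, $(x,a)$, $(y,b)$ or $(x,y)$. On these four planes, the map to $w_i$ has absolute Jacobian $j_i=1,\ \gamma',\ \gamma,\ \det\Gamma$, respectively. By (5)–(7), and apart from the exceptional events already discarded, the probability of a solution is at most

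$$e^{N(\Sigma+o(1))}\sum_{I,J}\int_{\Omega_{IJ}}\prod_ij_i\varphi_Q(w_i)\,dz, \tag{8}$$

where

$$\Sigma=\left[\gamma\gamma'-\frac{r^2+r'^2}2-p\right]-(p-p_2)\ln\frac{\gamma\gamma'}p-p_2\ln\frac{\det\Gamma}p .$$

Each of the three terms is nonpositive, by the choice of $\lambda$ and because $\det\Gamma=\gamma\gamma'+rr'$.

Writing $w_i=(h,k)$, the change of variables reads

$$\binom ab=\binom{t_ih}{-s_ik}+\begin{pmatrix}\gamma&-s_it_ir\\s_it_ir'&\gamma'\end{pmatrix}\binom yx .$$

This matrix has positive principal minors. For each $(h,k)$ there is therefore exactly one nonnegative solution with $ay=bx=0$ (Samelson et al., 1958). So $j_i\varphi_Q(w_i)\,dz_i$, restricted to the four nonnegative quadrants, is a probability measure $\nu_i$.

The statistics are the average of a single-site vector $F_i$ of at most quadratic growth. Let $\bar\theta$ be their limiting mean under the $\nu_i$. For a small vector $\zeta$, the indicator of $\Omega_{IJ}$ is at most

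$$\exp\Big\{CN\tau+\sum_i\big[\zeta\cdot(F_i-\theta)-|(z_i)_-|^2/\tau\big]\Big\}.$$

With this bound the sum in (8) factorizes over sites. By dominated convergence as $\tau\to0$, it is at most

$$e^{No(1)}\prod_i\int e^{\zeta\cdot(F_i-\theta)}d\nu_i .$$

The exponential rate of this product vanishes at $\zeta=0$ and has gradient $\bar\theta-\theta$ there. Hence (8) is exponentially small unless $\Sigma=0$ and $\theta=\bar\theta$.

Suppose both equalities hold. Every quadrant has positive mass, so $p_2<p$. The second term of $\Sigma$ then forces $\gamma\gamma'=p$, and the first forces $r=r'=0$. Since $K$ is diagonal, $\gamma=\gamma'$. Now $x>0$ exactly when $s_ik>0$, so $p=1/2$. Thus $\nu_i$ is the law (3), with correlation $\rho$.

For standard normal variables with correlation $u$,

$$2E[g_+g'_+]=\frac{\sqrt{1-u^2}+u\arcsin u}{\pi}+\frac u2 .$$

Taking $u=-s_it_i\rho$ turns the condition $\rho=\langle stxy\rangle$ into (1). So $\rho=\rho(q)$ and $\langle f\rangle=f^*$, as required. ∎

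## 6. Sensitivity of the optimal field

Condition on $(s,t,\xi^1)$, and change the signs of neurons so that $\xi^1=\mathbf 1$. Under (3), $\langle x\rangle=\langle y\rangle=\pi^{-1/2}$ and $\langle stab\rangle=\rho/2$.

Fix a small $\eta>0$. Proposition 4 gives an $\epsilon>0$ such that, except with probability $e^{-cN}$, all $\epsilon$-feasible pairs in $\mathcal X^2$ satisfy the following to within $\eta$:

$$\|x\|^2=\|y\|^2=\pi,\quad\langle sx\rangle=m,\quad\langle ty\rangle=m',\quad\langle ty,\operatorname{off}(G^2)\,sx\rangle=-\tfrac{3\pi}2\rho(q). \tag{9}$$

The last relation also uses the concentration of every $(G^2)_{ii}$ at 1. In particular, such pairs have norms at most 2.

We have $v(-A^{\mathsf T})=-v(A)$, and $-A^{\mathsf T}$ has the law of $A$. So the sets $\{G:v(A)\ge0\}$ and $\{G:v(A)\le0\}$ both have probability at least $1/2$. Let $d$ be the larger of the Frobenius distances from $G$ to these sets. Gaussian isoperimetry gives

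$$\Pr\{d>u\}\le2e^{-Nu^2/4}. \tag{10}$$

Call $G$ *regular* if the statement (9) holds, $\|G\|\le3$ and $d\le\epsilon/40$. Regularity fails with probability at most $e^{-cN}$.

**Lemma 5.** *Let $G$ be regular, and let $x,y$ be optimal strategies for $A$. For every matrix $E$ with $\|E\|\le\epsilon/40$, any optimal strategies $x_E,y_E$ for $A+E$ are $\epsilon$-feasible and lie within $3\sqrt\eta$ of $x,y$. Moreover,*

$$|v(A)|\le4d,\qquad|v(A+E)-v(A)|\le4\|E\|,$$

$$|v(A+E)-v(A)-\langle y,Ex\rangle|\le6\sqrt\eta\,\|E\| .$$

*Proof.* Choose $A^-$ within distance $d$ of $A$ with $v(A^-)\le0$, and let $y^-$ be its optimal minimizing strategy. If $v(A+E)\ge0$, the pair $(x_E,y^-)$ is $\epsilon$-feasible. Therefore

$$v(A+E)\le\langle y^-,(A+E)x_E\rangle\le4(\|E\|+d).$$

The case $v(A+E)\le0$ is symmetric. Thus $|v(A+E)|\le4(\|E\|+d)\le\epsilon/5$.

Vectors in $\mathcal X$ have norm at least 1. It follows that $(x,y)$ and $(x_E,y_E)$ are $\epsilon/4$-feasible, and that their midpoint is $\epsilon$-feasible. By (9) and the parallelogram law, $\|x_E-x\|^2$ and $\|y_E-y\|^2$ are at most $8\eta$. The remaining bounds follow from

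$$\langle y_E,Ex\rangle\le v(A+E)-v(A)\le\langle y,Ex_E\rangle .\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 3 to the patterns $\xi^2,\dots,\xi^M$, with $\delta/2$ in place of $\delta$. Put $\alpha'=(M-1)/N$. The first pattern adds $(\mathbf 1\mathbf 1^{\mathsf T}-I)/N$ to the weights, so $W-\sqrt{\alpha'}G$ has bounded norm. Apply Lemma 5 with $E=D_t(W/\sqrt{\alpha'}-G)D_s$. With overwhelming probability,

$$|V(s,t)-mm'-Y|\le4\sqrt\alpha\,d+C\sqrt\eta,\qquad Y=\langle ty,\operatorname{off}(LL^{\mathsf T})\,sx\rangle . \tag{11}$$

Here $x,y$ are the optimal strategies of least norm for $A$, and $C$ is an absolute constant.

Suppose $G$ is regular and $\|L\|\le3$. By Lemma 5, changing $G$ by at most $\min(\eta,\epsilon/40)$ in Frobenius norm changes $Y$ by at most $C\sqrt\eta$. Apply isoperimetry to the sets where $Y$ is at least, or at most, its median. This gives

$$|Y-\operatorname{med}Y|\le C\sqrt\eta$$

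except with probability $e^{-cN}$. Since $|Y|\le CN$ for regular $G$, it follows that $E[Y;\,G\text{ regular}]=\operatorname{med}Y+O(\sqrt\eta)$. Both statements are uniform in the ordering of the neurons.

Now average over orderings. Neither regularity nor $x,y$ depends on the ordering. For $i\ne k$, the entry $(LL^{\mathsf T})_{ik}$ is the sum of $G_{ij}G_{kj}$ over those $j$ that precede both $i$ and $k$. A given $j\notin\{i,k\}$ does so in one third of the orderings. So $\operatorname{off}(LL^{\mathsf T})$ averages to $\frac13\operatorname{off}(G^2)$. By (9), the medians average to $-\frac\pi2\rho(q)+O(\sqrt\eta)$.

The variable $V(s,t)$ does not depend on the ordering. For its lower tail, use (11) with an ordering whose median is at least the average. For its upper tail, use one whose median is at most the average. Take $\eta$ small and apply (10) with $u=\varepsilon/(8\sqrt\alpha)$. ∎

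## 7. Noise induced storage capacity

**Theorem 6.** *There is an absolute constant $C$ such that the following hold as $N\to\infty$.*

1. *If $N^{1+\delta}\le M\le N^2/(1300\ln N)$, then with probability tending to 1 a single depressing noise holds all $M$ patterns.*
2. *If $M\ge CN^2/\ln N$, then with probability tending to 1 some pattern is held by no noise.*
3. *If $N^{1+\delta}\le M=o(N^2)$, a given stored pattern can be held with probability tending to 1. A state independent of the patterns can be held with probability tending to 0.*
4. *If $M/N^2\to\infty$, both probabilities in part 3 tend to $1/2$.*

*Proof.* For part 1, use Theorem 1 with $m=m'=q=1$ and $\varepsilon=0.65$, and sum over the patterns. The failure probability is at most $M(4N^{-2.1}+N^{-10})$. The noise may be chosen separately at each state. Part 3 also follows from Theorem 1, since an independent state has $m\to0$ in probability.

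For part 2, set aside $n=\lceil N^{1/4}\rceil$ patterns and condition on them. With probability tending to 1, their mutual overlaps are at most $N^{-0.4}$ in absolute value. Their contribution to $W$ then has norm at most 2.

Apply Lemma 3 to the other $M'=M-n$ patterns, and put $\alpha'=M'/N$. We get $\|W-\sqrt{\alpha'}G\|\le R$, where $R=12$ if $M'\le N^3$ and $R=2N^{1/4}$ otherwise. Put $A_\mu=D_{\xi^\mu}GD_{\xi^\mu}$. With probability tending to 1, $G$ is regular for all $\mu\le n$, and Lemma 5 gives

$$\left|V(\xi^\mu,\xi^\mu)-\sqrt{\alpha'}\,v(A_\mu)\right|\le4R . \tag{12}$$

The variable $g_\mu=\langle\mathbf 1,A_\mu\mathbf 1\rangle$ is normal with variance $2(N-1)/N^2$. It is independent of

$$A_\mu^\perp=A_\mu-g_\mu\frac{\mathbf 1\mathbf 1^{\mathsf T}-I}{N-1}.$$

The matrix $A_\mu^\perp+g_\mu\mathbf 1\mathbf 1^{\mathsf T}/N$ has value $v(A_\mu^\perp)+g_\mu$, and it lies within $|g_\mu|/(N-1)$ of $A_\mu$. For regular $G$, therefore,

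$$v(A_\mu)=v(A_\mu^\perp)+g_\mu+O(1/N). \tag{13}$$

Together with (10) and Lemma 5, this shows that $\sqrt N\,v(A_\mu^\perp)$ is tight.

Put $u=\frac12\sqrt{\ln N/N}$ and $\pi_N=\Pr\{g_\mu<-u\}=N^{-1/16+o(1)}$. Distinct $g_\mu$ have correlation $O(N^{-0.8})$, so the corresponding events have covariance $o(\pi_N^2)$. By Chebyshev's inequality, with probability tending to 1 at least $n\pi_N/2$ indices have $g_\mu<-u$.

By independence and tightness, the expected number of indices with both $g_\mu<-u$ and $v(A_\mu^\perp)>u/2$ is $o(n\pi_N)$. So, with probability tending to 1, some $\mu$ has $v(A_\mu)\le-u/3$. For that pattern, (12) gives

$$V(\xi^\mu,\xi^\mu)\le-\frac{\sqrt{M'\ln N}}{6N}+4R<0$$

when $C$ is large enough.

For part 4, set aside only the pattern in question, or none in the case of an independent state. By (12) and (13), $\sqrt{N/\alpha'}\,V$ differs from $\sqrt N\,[v(A^\perp)+g]$ by an amount that tends to zero in probability. The latter variable is symmetric and has a uniformly bounded density. ∎

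Two further consequences hold for $N^{1+\delta}\le M=o(N^2)$.

First, each memory defines a sharply bounded class of states. By Theorem 1, a randomly corrupted copy with fixed overlap $m$ has limiting margin $m^2-0.3412\ldots$. With probability tending to 1, it can be held if $|m|>m_c=0.584\ldots$, and it cannot be held if $|m|<m_c$.

Second, the depression must be deep and uneven. Since $\|W/\sqrt{\alpha'}-G\|\to0$, any $x\in\mathcal X$ that holds $\xi^1$ forms a feasible pair with the strategy $y^-$ of Lemma 5. By Proposition 4, the empirical law of its coordinates converges in probability to that of $\sqrt{2\pi}\,g_+$, with $g$ standard normal. About half the neurons must therefore have almost silent terminals. No noise confined to $[\phi,1]^N$, with $\phi>0$ fixed, holds the pattern at these loads. This recalls the silent synapses of the optimal sign-constrained perceptron (Brunel et al., 2004).

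## 8. Types of noise that attain the capacity

Holding a pattern requires no access to the list of patterns. With $s$ fixed, start from $x=0$ and alternate two steps on the fast time scale:

$$y_i=1\{s_ih_i^x(s)\le0\},\qquad x_i\leftarrow\left[x_i+\kappa\,s_ih_i^y(s)\right]_+ . \tag{14}$$

In the first step, each neuron tests its own stability. In the second, only the unstable neurons transmit, and each neuron adjusts its factor by the field it receives.

**Proposition 7.** *If $V=V(s,s)>0$, the rule (14) reaches, in finitely many rounds, a vector $x$ that holds $s$. For small enough $\kappa$, all its iterates lie in $[0,1]^N$.*

*Proof.* We adapt the perceptron argument of Novikoff (1962). Let $A=D_sWD_s$, let $x^*$ be optimal, and put $z=\kappa\|W\|^2x^*/V$. The matrix $A$ is symmetric, $y\cdot Ax\le0$, and $y\cdot Az\ge\kappa\|W\|^2|y|^2$. Hence

$$|x_{\rm new}-z|^2\le|x+\kappa Ay-z|^2\le|x-z|^2-\kappa^2\|W\|^2|y|^2 .$$

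So $y\neq0$ in at most $\|W\|^2|x^*|^2/V^2$ rounds. Throughout, $|x|\le2|z|$. ∎

The final vector defines a noise as in part 1 of Theorem 6. There $|x^*|^2\le4N$, $\|W\|^2\le C\alpha$ and $V$ is bounded below, so $O(M)$ rounds suffice.

If the noise may also use the patterns, the fixed points acquire basins. At a state $s$, let $\xi^\nu$ be a pattern of largest overlap. Choose $x$ optimal for $V(s,\xi^\nu)$, rescaled into $[0,1]^N$.

**Proposition 8.** *Fix $m_0\in(0,1]$ and let $N^{1+\delta}\le M\le m_0^2N^2/(4096\ln N)$. Corrupt each pattern on a set of sites chosen independently of the patterns, leaving an overlap of at least $m_0$. With the noise just defined and $T=0$, with probability tending to 1, all $M$ cues reach their patterns within time $4\ln N$ and remain there.*

*Proof.* Attach independent unit exponential clocks to the wrong neurons of each cue, and follow the path that corrects them as the clocks ring. The paths contain at most $N^3$ states in total, and their error sets are independent of the patterns.

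By Hoeffding's inequality, the intended pattern has the largest overlap at every one of these states, with probability tending to 1. Theorem 1 with $\varepsilon=m_0/2$ gives

$$V(s,\xi^\nu)\ge0.65m_0-m_0/2>0$$

at all of them, except with probability $O(1/N)$. At each such state, the correct neurons have flip rate 0 and the wrong ones have rate 1. The paths therefore realize the network dynamics. All the clocks ring by time $4\ln N$, except with probability $O(1/N)$. ∎

## 9. Conclusion

The limit $0.138N$ reported by Cortes et al. (2006) is a property of their particular noise distribution. With the same Hebbian weights and the same fast presynaptic modulation, the best sign-preserving noise holds of order $N^2/\ln N$ patterns as exact fixed points. Depression alone attains this order, and facilitation does not improve it.

The weights remain essential. For $N^{1+\delta}\le M=o(N^2)$, the optimal noise cancels the crosstalk up to a residual bias of $0.341\ldots$. One Hebbian imprint contributes a signal of 1 and overcomes this bias, whereas an unstored random state has no such signal.

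The constructions work at zero temperature and require finely adjusted factors. Rule (14) holds a state but does not correct it, and Proposition 8 concerns random errors and uses the patterns. We have not determined the sharp constant in front of $N^2/\ln N$.
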